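# The Smallest Lie Group on Which a Point-Observed Multi-Frame Chain Is a Linear Observed System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-frame estimation problem that is not linear observed on its own state space may become so on a larger Lie group. We ask how large that group must be. Consider a noise-free chain of $n+1$ unknown rigid transformations of $\mathbb R^3$, in which the first $n$ are driven by unrestricted measured twists and the last is constant. When one point of the last frame is observed, we prove that the smallest dimension is exactly $(9^{n+1}-15)/2$. A two-frame group attains it globally, and no Lie group or group action does better, even locally. In particular, spatial odometry with an unknown antenna lever arm needs exactly 33 states. When the whole pose is observed, augmentation can be avoided if and only if $n=1$, and the smallest local dimension lies between constant multiples of $3^n$ and $4^n$. As an application, bias-free depth-camera inertial odometry with unknown extrinsics is linear observed in dimension 15 with three non-collinear landmarks. With one landmark, a global model needs dimension at least 75.

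## I. Introduction

A linear observed system combines group-affine dynamics with an observation given by a group action [1]. Its invariant error evolves independently of the state, and this underlies the stability theory of the invariant Kalman filter [2]. The two-frame group (TFG) supplies such a structure for many single-vehicle problems [3]. These include navigation with an unknown antenna lever arm in the plane, where rotations commute. Relative poses supply it for articulated bodies that have one inertial measurement unit (IMU) per body and a calibrated kinematic model [4]. Equivariant filters handle unknown calibration states through larger symmetry groups, but generally have Jacobians that depend on the estimate [5].

Liu and Shen [6] introduced multi-frame groups (MFG) for chains of coupled frames and studied linear observed systems on them. Their application, depth-camera inertial odometry with unknown extrinsics, exhibits a conflict. Under the product law the dynamics are group affine, but the observation does not have the forms they list. Under the MFG law the observation has such a form, but the dynamics are not group affine. One can always resolve a conflict of this kind in a chain by adding products of states until the equations become linear. This suggests a quantitative question: *what is the smallest Lie group on which a chain of frames is exactly linear observed?*

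For vector groups the question belongs to classical realization theory, where the dimension is the rank of the input-output map [7]. Linearization by products is familiar in hand-eye calibration [8] and in kinematic Bézier maps [9]. Linear embeddings of linear observed systems are constructed in [10], and a minimality question for linear embeddings is studied in [11]. Jouan [12] characterizes the systems equivalent to linear systems on groups and homogeneous spaces, without an observation requirement. Linear rank does not answer our question, because a nonabelian group may be far smaller than any linear model. We know of no earlier determination of the minimum for these chains over all Lie groups and all actions.

Our results concern the noise-free chain of Definition 1, with $n$ driven transformations and one constant transformation.

- With a point observation, the minimum is exactly $(9^{n+1}-15)/2$, locally and globally, and a two-frame group attains it (Theorems 1 and 2).
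- With a pose observation, the minimum is 12 for $n=1$. For general $n$ we give exponential lower and upper bounds on the local minimum, which do not match (Theorem 3).
- The example of [6] is exactly linear observed without additional states. With only one landmark, its global minimum lies between 75 and 87 (Theorem 4).

## II. Preliminaries

A system $\dot\chi=f_u(\chi)$ on a Lie group $G$, smooth in $(u,\chi)$, is *group affine* if its flow has the form
$$\Phi_u^t(\chi)=\psi_u^t(\chi)\,\Phi_u^t(id),\qquad \psi_u^t\in\operatorname{Aut}(G).$$
It is *linear observed* if, in addition, its observation is $\chi\cdot z$ for a smooth left action on a manifold $Z$ and a known $z\in Z$. Observations $\chi^{-1}\cdot z$ reduce to this case, since $\chi^{-1}$ also has group-affine dynamics. Linear systems with linear outputs are examples on vector groups.

The group $\mathrm{TFG}(3,k,0)$ consists of the matrices $\begin{bmatrix}R&r\\0&I\end{bmatrix}$ with $R\in SO(3)$ and $r\in\mathbb R^{3\times k}$. Its dimension is $3k+3$.

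Let $V$ be a module over a Lie algebra $\mathfrak l$. A *cocycle* is a linear map $c:\mathfrak l\to V$ with $c([\xi,\eta])=\xi c(\eta)-\eta c(\xi)$. Cocycles form a vector space $Z^1(\mathfrak l,V)$, which contains the coboundaries $\xi\mapsto\xi v$.

We use the Levi decomposition, the theorems of Lie and Weyl, and the following facts about finite-dimensional complex Lie algebras and modules [13].

- The radical acts by scalars on a simple module.
- Every cocycle of a semisimple algebra is a coboundary.
- A Cartan subalgebra of $\mathfrak r$ maps onto $\mathfrak r/[\mathfrak r,\mathfrak r]$.
- A module over a nilpotent algebra is a direct sum of blocks on which the algebra acts by scalars plus strictly triangular matrices.

## III. Construction of Realizations

**Definition 1.** The *chain of order* $n\ge1$ has state $(T_0,\dots,T_n)\in SE(3)^{n+1}$, input $u=(U_1,\dots,U_n)\in\mathfrak{se}(3)^n$, and dynamics
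$$\dot T_{j-1}=T_{j-1}U_j\quad(1\le j\le n),\qquad \dot T_n=0 .$$
Its *pose observation* is $Y=T_0T_1\cdots T_n$. Its *point observation* is $y=Yp$ for a known $p\in\mathbb R^3$.

We absorb $p$ into $T_n$ and take $p=0$.

**Definition 2.** A *realization* on a Lie group $G$ consists of a linear observed system on $G$, a smooth map $\iota$ from the state space to $G$, and a smooth embedding $\kappa$ of the observation space into $Z$. They must satisfy
$$\Phi_u^t(\iota(x))\cdot z=\kappa\big(\text{observation at time } t \text{ from the initial state } x\big). \tag{1}$$
The realization is *global* if (1) holds for all $x,u,t$. It is *local* if (1) holds for $x$ in some nonempty open set, for constant inputs near zero, and for $t=1$. In the local case, $\iota$ and $\kappa$ need only be defined on open sets containing these states and observations.

The group need not be a matrix group, the action need not be linear, and $\iota$ need not be injective.

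Let $x=(X_0,\dots,X_n)$ be the initial state. Let $\gamma=(g_1,\dots,g_n)$ solve $\dot g_j=g_jU_j$ from the identity. The state at time $t$ is then $x\gamma:=(X_0g_1,\dots,X_{n-1}g_n,X_n)$, and the observed pose is
$$Y_\gamma(x)=X_0g_1X_1\cdots g_nX_n .$$
Split $X_j=(R_j,b_j)$ and $g_j=(Q_j,s_j)$ into rotations and translations, and put $R=(R_0,\dots,R_{n-1})$. The point observation is
$$y_\gamma(x)=\sum_{j=0}^nR_0Q_1\cdots R_{j-1}Q_j\,b_j+P(R)(Q,s), \tag{2}$$
where
$$P(R)(Q,s)=\sum_{j=1}^nR_0Q_1\cdots Q_{j-1}R_{j-1}\,s_j .$$

A *monomial of length $j$* is a product of one entry from each of $Q_1,\dots,Q_j$. We use two spaces of functions:

- $F$ is spanned by the monomials of lengths $0,\dots,n$.
- $B$ is spanned by the products of a monomial of length $j-1$ with a coordinate of $s_j$, for $1\le j\le n$.

The nine entries of a rotation and the constant 1 are linearly independent on every open subset of $SO(3)$. Hence these spanning sets are bases, and
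$$\dim B=\beta:=\tfrac38(9^n-1),\qquad \dim F=3\beta+1 .$$

**Lemma 1.** Let $R$ range over a neighbourhood of the identity $I$ of $SO(3)^n$.

(a) The functions $Q\mapsto R_0Q_1\cdots R_{j-1}Q_jb$, with $0\le j\le n$ and $b\in\mathbb R^3$, span $\mathbb R^3\otimes F$.

(b) The functions $P(R)-P(I)$ span $\mathbb R^3\otimes B$.

*Proof.* In (a), fix $j$. The $3\cdot9^j$ coordinates of the function in the monomial basis are the distinct products
$$(R_0)_{ai_1}(R_1)_{k_1i_2}\cdots(R_{j-1})_{k_{j-1}i_j}\,b_{k_j}.$$
They are linearly independent functions of $(R,b)$, which is equivalent to spanning. In (b), the $3\beta$ coordinates of $P(R)$ are distinct nonconstant monomials in $R_0,\dots,R_{n-1}$. Together with 1 they are linearly independent. ∎

List the basis of $F\oplus B$ in a column $\phi(\gamma)$, with the three coordinates of $s_1$ first. By (2),
$$y_\gamma(x)=[\,R_0\ \ r(x)\,]\,\phi(\gamma),$$
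where $r(x)$ is a polynomial $3\times k$ matrix and $k=4\beta-2$.

Since $g_jg_j'=(Q_jQ_j',\,s_j+Q_js_j')$, there is a representation $\Lambda$ of $SE(3)^n$ with
$$\phi(\gamma\gamma')=\Lambda(\gamma)\phi(\gamma'),\qquad \Lambda(\gamma)=\begin{bmatrix}Q_1&*\\0&A(\gamma)\end{bmatrix}.$$
Define $\iota(x)=\begin{bmatrix}R_0&r(x)\\0&I\end{bmatrix}$ and $S=\operatorname{diag}(I,A(\gamma)^{-1})$. The identity $y_{\gamma'}(x\gamma)=y_{\gamma\gamma'}(x)$ gives
$$\iota(x\gamma)=S\,\iota(x)\,\Lambda(\gamma)=\big(S\iota(x)S^{-1}\big)\big(S\Lambda(\gamma)\big).$$
Conjugation by $S$ is an automorphism of $\mathrm{TFG}(3,k,0)$, and $S\Lambda(\gamma)$ lies in this group. So the right side is a group-affine flow. Its differential equation is
$$\dot R_0=R_0\omega_1^\times,\qquad \dot r=R_0\,\rho(u)+r\,L(u), \tag{3}$$
where $\omega_1^\times,\rho,L$ are the blocks of the derivative of $\Lambda$. Finally, the first three entries of $\iota(x\gamma)\phi(id)$ are the observation, and the others are constant. This proves the following theorem.

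**Theorem 1.** The chain of order $n$ with point observation has a global realization on $\mathrm{TFG}(3,k,0)$ with $k=(3\cdot9^n-7)/2$. This group has dimension
$$12\beta-3=\frac{9^{n+1}-15}{2}.$$

## IV. Lower Bounds over All Lie Groups

### A. Stationary Families

Fix a realization, and let $\mathfrak g$ be the Lie algebra of $G$. An *experiment* is an input together with a final time. For the chain, we identify $\gamma$ near the identity with the experiment $u=\log\gamma$, $t=1$.

Let $\psi_\gamma$ be the automorphism belonging to an experiment $\gamma$. For $\xi\in\mathfrak g$, let $\xi^\gamma$ be the vector field on $Z$ generated by $d\psi_\gamma(\xi)$. In any chart,
$$[\xi,\eta]^\gamma=D\xi^\gamma\,\eta^\gamma-D\eta^\gamma\,\xi^\gamma . \tag{4}$$
Let $\theta=d\iota\,\iota^{-1}$, a $\mathfrak g$-valued one-form on the state space. Differentiating (1) along a tangent vector $v$ at $x$ gives
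$$d(\kappa\circ y_\gamma)(v)=\theta(v)^\gamma\big(\kappa(y_\gamma(x))\big). \tag{5}$$
The same identity holds for any other observation. Its right side depends on $x$ only through one element of $\mathfrak g$ and the observed value. We therefore look for many states with the same observed values.

**Lemma 2.** Let $M_0$ and $\Gamma_0$ be sets of states and experiments covered by a realization. Suppose that, for each $\gamma\in\Gamma_0$, the observation $y_\gamma(x)=\bar y_\gamma$ is the same for all $x\in M_0$. Let $W$ be the span of the functions $\gamma\mapsto dy_\gamma(v)$ on $\Gamma_0$, where $v$ runs over all tangent vectors of the state space at points of $M_0$. Then $\dim G\ge\dim W$.

*Proof.* Send $\xi\in\mathfrak g$ to the function $a(\xi):\gamma\mapsto\xi^\gamma(\kappa(\bar y_\gamma))$. The map $a$ is linear. By (5), its image contains $d\kappa(W)$, and $d\kappa$ is injective. ∎

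For the chain, we may assume that a local realization is valid near $x=(I,\dots,I)$. To see this, let it be valid near $x^*$, and put $S_j=X_j^*\cdots X_n^*$ and $S_{n+1}=I$. The substitution
$$X_j\mapsto S_j^{-1}X_jS_{j+1},\qquad g_j\mapsto S_j^{-1}g_jS_j$$
moves $x^*$ to the identity. It changes the observation only by the fixed motion $S_0^{-1}$, which we absorb into $\kappa$.

### B. Three Algebraic Lemmas

For point observations, Lemma 2 will account for $9\beta+3$ dimensions. The remaining ones come from the kernel of $a$, and we prepare their count here.

**Lemma 3.** Let $\mu:\mathfrak l\to\mathfrak{gl}_3(\mathbb C)$ be a representation of a finite-dimensional complex Lie algebra. Let $\mathfrak m=\mu(\mathfrak l)$, and let $V$ be a simple quotient of $\mathbb C^3$. Then
$$\dim Z^1(\mathfrak m,V)\le\min(3,\dim\mathfrak m),\qquad \dim Z^1(\mathfrak l,V)\le\dim\mathfrak l .$$

*Proof.* Write $\mathfrak m=\mathfrak s\oplus\mathfrak r$, with Levi factor $\mathfrak s$ and radical $\mathfrak r$.

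Suppose first that $\dim V\ge2$. Then $\mathfrak s$ acts irreducibly on $V$, so $\dim\mathfrak m\ge3$. After subtracting a coboundary, a cocycle vanishes on $\mathfrak s$. It is then an $\mathfrak s$-module map on $\mathfrak r$. Hence
$$\dim Z^1(\mathfrak m,V)\le\dim V+\dim\operatorname{Hom}_{\mathfrak s}(\mathfrak r,V).$$
If $\dim V=3$, the radical consists of scalars and the last term is zero. If $\dim V=2$, the radical preserves a line and is scalar on the quotient. It therefore lies in the $\mathfrak s$-module $\mathbb C\oplus\mathbb C\oplus V^*$, and the last term is at most 1. In both cases the total is at most 3.

Now let $V$ be one-dimensional, with character $\lambda$. Cocycles are linear forms on $\mathfrak m$, which gives the bound $\dim\mathfrak m$. They vanish on $\mathfrak s$, so it suffices to prove the bound 3 for $\mathfrak r$.

Assume $\lambda|_{\mathfrak r}\ne0$, and put $\mathfrak n=[\mathfrak r,\mathfrak r]$. A cocycle vanishing on $\mathfrak n$ satisfies $\lambda(\xi)c(\eta)=\lambda(\eta)c(\xi)$, so it is a multiple of $\lambda$. Every cocycle vanishes on $[\mathfrak n,\mathfrak n]$. By Lie's theorem, $\mathfrak n$ lies in the three-dimensional Heisenberg algebra $\mathfrak n_3$ of strictly triangular matrices. Thus $\dim\mathfrak n/[\mathfrak n,\mathfrak n]\le2$, and the total is at most 3.

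Assume $\lambda|_{\mathfrak r}=0$. The cocycles are then the linear forms on $\mathfrak r/[\mathfrak r,\mathfrak r]$, which is an abelian quotient of a Cartan subalgebra $\mathfrak c$. If $\mathfrak c$ has more than one block on $\mathbb C^3$, then $\dim\mathfrak c\le3$. Otherwise $\mathfrak c$ lies in $\mathbb CI\oplus\mathfrak n_3$, which is four-dimensional and nonabelian. In either case, abelian quotients of $\mathfrak c$ have dimension at most 3.

For the second inequality, restrict a cocycle of $\mathfrak l$ to $\ker\mu$. The restriction is a module map into $V$. By Schur's lemma, such maps form a space of dimension at most $\dim\ker\mu$. The cocycles with zero restriction form $Z^1(\mathfrak m,V)$. ∎

**Lemma 4.** Let $\mathfrak l$ and $\mu$ be as in Lemma 3, and let $\mathfrak l$ act trivially on $\mathbb C^\beta$. Suppose the values of a cocycle $c:\mathfrak l\to\mathbb C^3\otimes\mathbb C^\beta$ generate this module. Then $\dim\mathfrak l\ge3\beta-6$.

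*Proof.* The cocycle identity shows that $N=c(\ker\mu)$ is a submodule. Let $\bar V$ be the quotient by $N$. Then $c$ induces a cocycle $\bar c:\mathfrak m\to\bar V$ whose values generate $\bar V$. Put $\ell=\min(3,\dim\mathfrak m)$.

Every simple quotient $V$ of $\bar V$ is a quotient of $\mathbb C^3$, so only finitely many types occur. For each of them, $h\mapsto h\circ\bar c$ embeds $\operatorname{Hom}_{\mathfrak m}(\bar V,V)$ in $Z^1(\mathfrak m,V)$. By Lemma 3, this space of maps has dimension at most $\ell$.

For a nonzero $h$, the vectors $b\in\mathbb C^\beta$ such that $h$ kills $\mathbb C^3\otimes b$ form a proper subspace. Choose $b_1,\dots,b_\ell$ successively and generically. For every $V$, each choice lowers the dimension of the space of maps killing all copies chosen so far, unless that space is already zero. At the end, no nonzero map from $\bar V$ to a simple module kills all the submodules $\mathbb C^3\otimes b_i$. Their images therefore span $\bar V$, and
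$$\dim\bar V\le3\ell\le\dim\mathfrak m+6 .$$
Consequently $\dim\mathfrak l\ge\dim\mathfrak m+\dim N=\dim\mathfrak m+3\beta-\dim\bar V\ge3\beta-6$. ∎

**Lemma 5.** Let $O\subset SO(3)$ be a small connected open set. Let $w$ be a smooth function on $O^n$ that is not independent of $Q_j$, for some $j<n$. Then $F_w=\{f\in F: wf\in F\}$ has dimension at most $\beta$.

*Proof.* Let $E$ be the span of the entries of one rotation. We first show that a nonconstant continuous function $w_0$ on $O$ satisfies
$$\dim\{f\in E: w_0f\in E\}\le2 . \tag{6}$$
In unit quaternion coordinates, the elements of $E$ are traceless quadratic forms on $\mathbb R^4$. If the space in (6) is nonzero, then $w_0=p_1/p_2$ on a dense set, where $p_1,p_2$ are coprime forms of a common degree, 1 or 2. Every $f$ in the space satisfies $f=p_2h$ and $w_0f=p_1h$ for some form $h$. In degree 2, $h$ is constant. In degree 1, tracelessness makes the linear form $h$ orthogonal to the two independent forms $p_1,p_2$. This proves (6).

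Now write $F=F'\oplus(E\otimes H)$. Here $F'$ is spanned by the monomials of length less than $j$, the factor $E$ refers to $Q_j$, and $H$ consists of functions of the other rotations $\hat Q$. Since $j<n$,
$$\dim H\ge10\cdot9^{j-1}>8\dim F',\qquad 9\dim H\le\dim F-1=3\beta .$$
Let $K$ consist of those $f\in F_w$ for which both $f$ and $wf$ lie in $E\otimes H$. Its codimension in $F_w$ is at most $2\dim F'$.

On a nonempty open set of $\hat Q$, the function $w(\cdot,\hat Q)$ is nonconstant. There (6) shows that $K_{\hat Q}=\{f(\cdot,\hat Q):f\in K\}$ has dimension at most 2. Choose a point of this open set where the dimension is maximal, and a linear map $\pi:E\to\mathbb R^2$ injective on $K_{\hat Q}$ at that point. By maximality, $\pi$ is injective on $K_{\hat Q}$ for all nearby $\hat Q$.

An element of $K$ killed by $\pi\otimes id$ thus vanishes on an open set, so it is zero. Hence $\dim K\le2\dim H$, and
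$$\dim F_w\le2\dim H+2\dim F'\le3\dim H\le\beta.\qquad∎$$

### C. Point Observations

**Theorem 2.** Every local realization of the chain of order $n$ with point observation satisfies
$$\dim G\ge\frac{9^{n+1}-15}{2}.$$
The realization of Theorem 1 is therefore minimal among both local and global realizations.

*Proof.* Work near the identity state. Choose a chart $\mathbb R^q=\mathbb R^3\times\mathbb R^{q-3}$ of $Z$ in which $\kappa(y)=(y,0)$. Let $Q$ range over a small product neighbourhood $O^n$ of the identity, with $O$ connected. For $\xi\in\mathfrak g$, define $a_Q$, $\mu_Q$ and $c_Q$ by the expansion at $s=0$, $\zeta=0$:
$$\xi^{(Q,s)}(\zeta)=a_Q(\xi)+\mu_Q(\xi)\,\zeta+c_Q(\xi)\,s+O(|\zeta|^2+|s|^2).$$
Write $a(\xi)$ for the function $Q\mapsto a_Q(\xi)$.

By (4), for $\xi\in\ker a$ and $\eta\in\mathfrak g$,
$$a_Q([\xi,\eta])=\mu_Q(\xi)\,a_Q(\eta). \tag{7}$$
In particular, $\ker a$ is a subalgebra. Differentiating (4) in $\zeta$ and in $s$ shows that, on $\ker a$, each $\mu_Q$ is a representation and each $c_Q(\cdot)s$ is a cocycle for it.

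Let $M_0$ consist of the states with all $b_j=0$, with $R_n=I$, and with $R$ in a small connected neighbourhood of $I$. On $M_0$ the observation is $P(R)(Q,s)$, which vanishes at $s=0$. Apply (5) at $s=0$ to variations of the $b_j$. Lemma 1(a) gives
$$a(\mathfrak g)\supset\mathbb R^3\otimes F. \tag{8}$$

Next apply (5) to a vector $v$ tangent to $M_0$. At $s=0$ it gives $\theta(v)\in\ker a$. Its derivative in $s$ at $s=0$ is
$$dP(v)(Q,s)=\mu_Q(\theta(v))\,P(R)(Q,s)+c_Q(\theta(v))\,s. \tag{9}$$
Let $\mathfrak l\subset\ker a$ be the Lie algebra generated by all these $\theta(v)$. Then
$$\dim\mathfrak g\ge\dim a(\mathfrak g)+\dim\mathfrak l. \tag{10}$$
By (7) and (8),
$$f\,\mu(\xi)e\in a(\mathfrak g)\qquad\text{for all } f\in F,\ e\in\mathbb R^3,\ \xi\in\mathfrak l. \tag{11}$$
We distinguish three cases according to the action of $\mathfrak l$ on $\mathbb R^3$.

*Case 1: some $\mu_Q(\xi)$ with $\xi\in\mathfrak l$ does not preserve $\mathbb R^3$.* For a suitable $e$, one of the last $q-3$ components of $\mu(\xi)e$ is nonzero on an open set. A nonzero $f\in F$ cannot vanish on that set. Hence $f\mapsto f\mu(\xi)e$ is injective modulo $\mathbb R^3\otimes F$. By (8) and (11),
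$$\dim\mathfrak g\ge4\dim F=12\beta+4 .$$

In the other two cases, every $\mu_Q(\mathfrak l)$ preserves $\mathbb R^3$. By (9), $c_Q$ takes values in $\mathbb R^3$ on the generators of $\mathfrak l$. By the cocycle identity, it does so on all of $\mathfrak l$. From now on, $\mu_Q$ denotes the restriction to $\mathbb R^3$.

*Case 2: for some $\xi\in\mathfrak l$, an entry $w$ of $\mu(\xi)$ depends on some $Q_j$ with $j<n$.* Let $\mu(\xi)e$ be the column containing $w$. Modulo $\mathbb R^3\otimes F$, the map $f\mapsto f\mu(\xi)e$ has kernel contained in $F_w$. Lemma 5 gives
$$\dim a(\mathfrak g)\ge4\dim F-\beta=11\beta+4. \tag{12}$$

We claim that $\dim\mathfrak l\ge\beta-3$. By (7) and (8), each module $(\mathbb R^3,\mu_Q)$ is a subquotient of the single $\mathfrak l$-module $\mathfrak g$. The simple quotients of their complexifications therefore have only finitely many types. A finite union of nowhere dense sets is nowhere dense. So one type $V$ occurs for all $Q$ in a set $\Sigma$ whose closure has interior. For each $Q\in\Sigma$, choose a surjective module map $\pi_Q:\mathbb C^3\to V$.

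No nonzero element of $B$ vanishes on $\Sigma\times\mathbb R^{3n}$. We may thus choose $\beta$ points $(Q^i,s^i)$ of this set at which the evaluation functionals on $B$ are independent. Define
$$\varphi_i(R)=\pi_{Q^i}\,P(R)(Q^i,s^i)\in V .$$
These $\beta$ functions are linearly independent over $\mathbb C$. Indeed, by Lemma 1(b), a relation among them remains valid when $P(R)$ is replaced by any element of $\mathbb C^3\otimes B$. Substituting $e\otimes b_i$, where the $b_i$ are dual to the evaluations and $\pi_{Q^i}e\ne0$, shows that the $i$th coefficient is zero.

By (9), each $\varphi_i$ solves an equation
$$d\varphi(v)=\theta(v)\,\varphi+\sigma(\theta(v))\qquad\text{for some } \sigma\in Z^1(\mathfrak l_{\mathbb C},V).$$
The solution pairs $(\varphi,\sigma)$ form a vector space. Since $M_0$ is connected, $\varphi$ is determined by $\varphi(I)$ and $\sigma$. Lemma 3 now gives
$$\beta\le\dim V+\dim Z^1(\mathfrak l_{\mathbb C},V)\le3+\dim\mathfrak l,$$
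which proves the claim. Together with (10) and (12), it yields $\dim\mathfrak g\ge12\beta+1$.

*Case 3: on $\mathfrak l$, the representation $\mu_Q$ is independent of $Q_1,\dots,Q_{n-1}$.* Fix $Q_n=I$, so that $\mu$ is a single representation on $\mathbb R^3$. The space $B$ does not involve $Q_n$. By (9), the function $(Q,s)\mapsto c_Q(\xi)s$ lies in $\mathbb R^3\otimes B$ for the generators $\xi$ of $\mathfrak l$. By the cocycle identity, this holds for all $\xi\in\mathfrak l$. We obtain a cocycle $c:\mathfrak l\to\mathbb R^3\otimes B$.

Put $c'(\xi)=c(\xi)+\mu(\xi)P(I)$, which is again a cocycle, and $\tilde P=P-P(I)$. Equation (9) becomes
$$d\tilde P(v)=\mu(\theta(v))\,\tilde P+c'(\theta(v)),\qquad \tilde P(I)=0 .$$
Modulo the submodule generated by $c'(\mathfrak l)$, this is a homogeneous linear equation along each path from $I$. Hence $\tilde P$ takes its values in that submodule. By Lemma 1(b), the submodule is all of $\mathbb R^3\otimes B$.

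After complexification, Lemma 4 gives $\dim\mathfrak l\ge3\beta-6$. By (8) and (10),
$$\dim\mathfrak g\ge3(3\beta+1)+3\beta-6=12\beta-3 .$$

Thus $\dim\mathfrak g\ge12\beta-3=(9^{n+1}-15)/2$ in every case. ∎

**Remark 1.** The proof uses only (4), (5) and smoothness in $\gamma$. The bound therefore persists if the action, the point $z$ and the embedding $\kappa$ are allowed to depend smoothly on the known increments $\gamma$. Adding preintegrated inputs to the model in this way does not help.

**Remark 2.** The exponential growth does not occur in the plane. Write a planar state as $T_j=(R_j,b_j)\in S^1\times\mathbb C$, with inputs $(\omega_j,v_j)$. Put $\rho_{-1}=1$, $\rho_j=R_0\cdots R_j$ for $j<n$, and $d_j=\rho_{j-1}b_j$. Then
$$\dot\rho_j=i(\omega_1+\dots+\omega_{j+1})\rho_j,\qquad \dot d_j=i(\omega_1+\dots+\omega_j)d_j+v_{j+1}\rho_j,$$
where the last term is absent for $j=n$. Since $y=\sum_jd_j$, this is a global linear realization of real dimension $4n+2$.

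### D. Pose Observations

The next theorem shows that, locally, observing the whole pose requires exponentially fewer states than observing one point. The two-sided action used for $n=1$ is the familiar symmetry of the calibration equation $AX=YB$ [14].

**Theorem 3.** Let $D_n$ be the least dimension of a local realization of the chain of order $n$ with pose observation. Then $D_1=12$, and this value is attained globally. For every $n\ge1$,
$$\tfrac34\big(9^{\lfloor n/2\rfloor+1}-1\big)\le D_n\le8\cdot4^n .$$
In particular, a realization whose dimension is at most the state dimension $6(n+1)$ exists if and only if $n=1$.

*Proof.* For $n=1$, let $SE(3)\times SE(3)$ act on $SE(3)$ by $(A,C)\cdot Y=AYC^{-1}$. Put $\iota=(T_0,T_1^{-1})$ and $z=I$. The flow is right multiplication by $(g_1,I)$, and the observation is $T_0T_1$. This is a global realization of dimension 12.

For the converse, apply Lemma 2 to the single state $(I,I)$. The variations of the pose are $\delta Y\,Y^{-1}=\zeta_0+\operatorname{Ad}_{g_1}\zeta_1$, with $\zeta_0,\zeta_1\in\mathfrak{se}(3)$. They form a space of dimension 12, because $\mathfrak{se}(3)$ has trivial centre.

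For the general lower bound, put $m=\lfloor n/2\rfloor$ and fold the chain at its middle. If $n$ is odd, first set $g_n=X_n=I$. Take pure rotations $X_j=R_j$ for $j<m$ and $g_j=Q_j$ for $1\le j\le m$, all near $I$. For the same ranges of $j$, set
$$X_{2m-j}=X_j^{-1},\qquad g_{2m+1-j}=g_j^{-1},\qquad X_m=I .$$
Then $Y_\gamma(x)=I$ for all these states and experiments. Multiplying $X_j$ on the left by $\exp(\epsilon\zeta)$, for $j\le m$, produces the variation
$$\operatorname{Ad}_{R_0Q_1\cdots R_{j-1}Q_j}\zeta .$$
A rotation acts on $\mathfrak{se}(3)$ as two copies of its action on $\mathbb R^3$. By Lemma 1(a) for order $m$, these variations span a space of dimension $6(1+9+\dots+9^m)$. Lemma 2 gives the stated bound. For $m\ge1$ it exceeds $6(2m+2)\ge6(n+1)$.

For the upper bound, represent motions near $I$ by unit dual quaternions near 1. Dual quaternions form an algebra that is free of rank 4 over the dual numbers $\mathbb D=\mathbb R[\varepsilon]/(\varepsilon^2)$. If $q_j$ represents $T_j$, then
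$$q_0\otimes_{\mathbb D}\cdots\otimes_{\mathbb D}q_n$$
lies in a real vector space of dimension $2\cdot4^{n+1}$ and obeys a linear equation. The product $q_0\cdots q_n$ represents $Y$ and is a linear function of this tensor. This gives a local realization. ∎

## V. Application in Navigation

**Unknown lever arm.** For $n=1$, the point observation describes a vehicle with measured linear and angular velocity and a position antenna at an unknown place on its body. The pose and the lever arm comprise nine unknowns. By Theorems 1 and 2, an exact linear observed model needs 33 dimensions, and $\mathrm{TFG}(3,10,0)$ provides one. The planar treatment in [3] therefore has no spatial counterpart without additional states, whatever group law is chosen. For $n=2$ and $n=3$, the minima are 357 and 3273.

**Revolute arms.** Restrict each input to rotation about a fixed axis, through an angle $\vartheta_j$, and observe one point. The entries of $Q_j$ now span $\{1,\cos\vartheta_j,\sin\vartheta_j\}$, so the monomials span a shift-invariant space $F_0$ of dimension $3^n$. The coefficients of (2) form a linear realization of dimension $3^{n+1}$, which is the size of the parametrization in [9]. On the states with all $b_j=0$, the observation vanishes, and by Lemma 1(a) its variations span $\mathbb R^3\otimes F_0$. By Lemma 2, no global realization is smaller. This conclusion uses validity at zero link offsets.

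**Depth-camera inertial odometry.** The noise-free, bias-free model of [6] is
$$\dot R=R\omega^\times,\qquad \dot p=v,\qquad \dot v=Ra+g,\qquad \dot R_c=0,\qquad \dot p_c=0,$$
$$z_i=R_c^{-1}\big[R^{-1}(l_i-p)-p_c\big].$$
Here $(\omega,a)$ is the IMU input, $g\ne0$ is gravity, $T_c=(R_c,p_c)$ is the camera extrinsic, and the landmarks $l_i$ are known.

**Theorem 4.** With three non-collinear landmarks, this system is globally linear observed on the 15-dimensional group $SE_2(3)\times SE(3)$. With one landmark, the least dimension of a global realization lies between 75 and 87.

*Proof.* Three non-collinear landmarks determine the camera pose $Y=(R,p)\,T_c$ smoothly, since $Y\mapsto(Y^{-1}l_i)_{i=1}^3$ embeds $SE(3)$ in $\mathbb R^9$. The observation space is thus a copy of $SE(3)$.

Let $T=(R,p,v)\in SE_2(3)$, and take $\chi=(T,T_c^{-1})$. Its dynamics are group affine for the product law, because the IMU dynamics are group affine [2] and the second factor is constant. The map $\pi(T)=(R,p)$ is a homomorphism. Hence
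$$(T,C)\cdot Y=\pi(T)\,Y\,C^{-1}$$
is an action, and $\chi\cdot I$ is the observed pose.

Now consider one landmark $l$. Let $M_0$ consist of the states with $R=I$, $p=l$, $v=0$, $p_c=0$ and arbitrary $R_c$. Let $\Gamma_0$ consist of the experiments that return the IMU from these states to the position $l$ at a time $t>0$. Write the final attitude as $Q^{-1}$. Every pair $(Q,t)$ occurs, and the observation is zero throughout $M_0\times\Gamma_0$.

Vary the initial state by $\delta p$, $\delta v$, $\delta p_c$ and a small rotation $\delta\vartheta$ of $R$. The variation of the observation is
$$-R_c^{-1}\Big[\delta p_c+Q\big(\delta p+t\,\delta v-\tfrac12t^2\,\delta\vartheta\times g\big)\Big].$$
Rotations span all $3\times3$ matrices, and $\delta\vartheta\times g$ ranges over a plane. These functions therefore span a space of dimension $3(1+9+9+6)=75$. Lemma 2 gives the lower bound.

For the upper bound, put $h_1=R^{-1}(l-p)$, $h_2=R^{-1}v$ and $h_3=R^{-1}g$. Then
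$$\dot h_1=-\omega^\times h_1-h_2,\qquad \dot h_2=-\omega^\times h_2+h_3+a,\qquad \dot h_3=-\omega^\times h_3 .$$
Form a $3\times28$ matrix $r$ from the column $R_c^{-1}p_c$ and the 27 products of a column of $R_c^{-1}$ with a component of $(h_1,h_2,h_3)$. The pair $(R_c^{-1},r)$ obeys an equation of the form (3) with $\omega_1=0$. The observation $R_c^{-1}h_1-R_c^{-1}p_c$ is a fixed combination of the columns of $r$. This is a global realization on $\mathrm{TFG}(3,28,0)$, which has dimension 87. ∎

The first part removes the conflict described in the introduction. The action used there involves both factors of the group at once. It lies outside the observations listed in [6, Theorem 4], each of which involves a single diagonal block of the MFG.

## VI. Conclusion

For the point-observed spatial chain of Definition 1, the smallest Lie group carrying an exact linear observed model has dimension $(9^{n+1}-15)/2$, and a two-frame group attains it. With pose observations, only the chain of order one avoids augmentation. We have not determined the exact growth rate for pose observations, or the exact minimum in the one-landmark inertial example. All the results concern exact noise-free models and do not restrict filters that accept state-dependent Jacobians.

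## References

[1] A. Barrau and S. Bonnabel, "Linear observed systems on groups," *Systems & Control Letters*, vol. 129, 2019.

[2] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Automatic Control*, vol. 62, no. 4, 2017.

[3] A. Barrau and S. Bonnabel, "The geometry of navigation problems," *IEEE Trans. Automatic Control*, 2022, arXiv:2201.04426.

[4] S. Goffin, C. Schwartz, S. Bonnabel, O. Brüls, and P. Sacré, "Invariant Kalman filtering for extended pose estimation in multi-IMU articulated rigid-body systems," arXiv:2606.25083, 2026.

[5] A. Fornasier, "Equivariant symmetries for aided inertial navigation," arXiv:2407.14297, 2024.

[6] C. Liu and Y. Shen, "Classification of linear observed systems on multi-frame groups via automorphisms," arXiv:2412.14673, 2024.

[7] M. Fliess and I. Kupka, "A finiteness criterion for nonlinear input-output differential systems," *SIAM J. Control and Optimization*, vol. 21, no. 5, 1983.

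[8] N. Andreff, R. Horaud, and B. Espiau, "Robot hand-eye calibration using structure-from-motion," *Int. J. Robotics Research*, vol. 20, no. 3, 2001.

[9] S. Ulbrich, V. Ruiz de Angulo, T. Asfour, C. Torras, and R. Dillmann, "Kinematic Bézier maps," *IEEE Trans. Systems, Man, and Cybernetics, Part B*, vol. 42, no. 4, 2012.

[10] C. Liu and Y. Shen, "Global observer design for a class of linear observed systems on groups," arXiv:2507.18493, 2025.

[11] M.-A. Belabbas, "Visible and hidden observables in super-linearization," arXiv:2211.02739, 2022.

[12] P. Jouan, "Equivalence of control systems with linear systems on Lie groups and homogeneous spaces," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 16, no. 4, 2010.

[13] N. Jacobson, *Lie Algebras*. Interscience, 1962.

[14] H. Zhuang, Z. S. Roth, and R. Sudhakar, "Simultaneous robot/world and tool/flange calibration by solving homogeneous transformation equations of the form AX = YB," *IEEE Trans. Robotics and Automation*, vol. 10, no. 4, 1994.
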